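# Complexity and Universality of the Fuzzy K-Means Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fuzzy $K$-means (FM) algorithm, also called fuzzy $c$-means, is a standard heuristic for soft clustering. Blömer, Brauer, and Bujna observed that it can converge to an arbitrarily poor solution. We show that it is PSPACE-hard to tell whether it will. For every fixed integer fuzzifier $m\ge2$, and already in the plane, it is PSPACE-hard to distinguish runs that reach a $(1+\epsilon)$-approximation from runs that remain exponentially worse than the optimum forever. Predicting the final position of a mean is PSPACE-hard even for unweighted points, and a mean can move back and forth exponentially often. These results follow from a universality theorem: on a suitable planar point set, the FM algorithm performs gradient descent, to any prescribed accuracy, on any prescribed energy made of quartic one-variable terms and pairwise couplings. All results survive symmetric rounding. From dimension five on, they survive arbitrary small errors in every round.

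## 1 Introduction

A soft clustering describes a data set by a few representatives and lets each point belong to several of them in varying degrees. In practice, such clusterings are often computed by the fuzzy $K$-means algorithm. A single round of this algorithm is easy to compute and never increases the cost. This paper is about what the rounds do in the long run.

### 1.1 Fuzzy K-Means

Throughout, the fuzzifier $m\ge2$ and the dimension $D\ge2$ are fixed integers. We write
$$\alpha=\frac1{m-1}\in(0,1],\qquad \beta=1+\alpha=m\alpha .$$

**Fuzzy K-Means Problem.** The objective is due to Dunn [11] and Bezdek et al. [4]. We use the weighted form from [6].

**Problem 1 (Fuzzy K-means).** The input is a finite set $X\subset\mathbb R^D$ with weights $w_p>0$, and a number $K$. Choose means $C=(\mu_1,\dots,\mu_K)$ and memberships $r_{pk}\ge0$ with $\sum_k r_{pk}=1$ that minimize $\sum_{p,k}w_pr_{pk}^m\|p-\mu_k\|^2$.

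We denote the minimum by $\mathrm{OPT}$. We call $X$ *unweighted* if all weights are $1$.

**Fuzzy K-Means (FM) Algorithm.** A round replaces $C$ by $\mathrm{FM}(C)=(\mu_1',\dots,\mu_K')$, where
$$r_{pk}=\frac{\|p-\mu_k\|^{-2\alpha}}{\sum_l\|p-\mu_l\|^{-2\alpha}},\qquad \mu_k'=\frac{\sum_p w_pr_{pk}^m\,p}{\sum_p w_pr_{pk}^m}.\tag{1}$$
The last denominator is the *weight of cluster $k$*. A point that coincides with some means is split evenly among them, and the mean of a cluster of weight zero stays where it is. The memberships in (1) are optimal for $C$ and give the cost
$$\phi(C)=\sum_p w_p\Big(\sum_k\|p-\mu_k\|^{-2\alpha}\Big)^{-1/\alpha}.\tag{2}$$

Blömer, Brauer, and Bujna [6, Observation 1] gave four points in the plane on which the algorithm ends arbitrarily far from the optimal cost. We ask whether such a failure can be recognized in advance, and how long one may have to wait to find out.

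### 1.2 Related Work

The complexity theory of fuzzy $K$-means begins with [6], which proves unsolvability by radicals and gives approximation schemes for fixed $K$. Coresets followed in [7]. Brauer [9] proved PLS-completeness for a different heuristic, single-swap local search with means restricted to input points.

For the FM algorithm itself, convergence to local minima or saddle points is classical [5]. A round is known to be a rescaled gradient step on (2) [13]. We know of no earlier hardness result for this algorithm.

More is known about Lloyd's algorithm for $K$-means. It can take superpolynomially many rounds [2], and even exponentially many in the plane [18]. Predicting its output is PSPACE-complete, as Roughgarden and Wang showed [15]. Its smoothed running time is polynomial [1]. The lower bounds are the closest predecessors of ours, but their mechanism is not available here. They rely on a point switching clusters completely when it crosses a bisector. With a fixed fuzzifier there is no such switch, and every point pulls on every mean. Scaling the instance does not help, because memberships are scale invariant.

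Šíma and Orponen [16] showed that continuous Hopfield networks, which descend along an energy, can simulate discrete computations. Fearnley et al. [12] studied gradient descent on functions given by arithmetic circuits. Section 6.4 is in the spirit of these works and of Bennett's clockwork computer [3]. Our main task is to realize such an energy by a point set of fixed dimension.

### 1.3 Overview

Section 2 states our results, and Section 3 describes the three ingredients of the proofs. Section 4 combines them. Section 5 lists open problems. The remaining proofs are given in full in Section 6.

## 2 Our Contribution

We allow numerical errors in each round. Call a weighted set or a tuple *symmetric* if changing the sign of any one of the coordinates $2,\dots,D$ permutes its elements.

**Definition 1 (Runs).** A *$\sigma$-run* is a sequence $C_0,C_1,\dots$ in which each mean of $C_{t+1}$ is within distance $\sigma$ of the corresponding mean of $\mathrm{FM}(C_t)$. It is *admissible* if $D\ge5$ or if every $C_t$ is symmetric.

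All our point sets and initial tuples are symmetric. Hence the exact run is always admissible, and so is a run that truncates coordinates towards zero. For $D\ge5$ the errors may be adversarial.

### 2.1 Complexity

**Theorem 1.** *Fix $\epsilon\in(0,1]$ and a language $\mathcal L\in\mathrm{PSPACE}$. There is a polynomial-time algorithm that, given a word and an integer $c$ in binary, computes a set $X\subset\mathbb Q^D$ in which all but two weights are $1$, initial means $C_0$, and positive rationals $\sigma,T,Z$ with*
$$\mathrm{OPT}\le Z\le(1+\epsilon)\,\mathrm{OPT},$$
*such that every admissible $\sigma$-run from $C_0$ satisfies the following.*

1. *If the word is in $\mathcal L$, then $\phi(C_t)\le Z$ for all $t\ge T$.*
2. *Otherwise, $\phi(C_t)\ge cZ$ for all $t$.*

In particular, approximating the limiting cost of the FM algorithm is PSPACE-hard, even within a factor that is given in binary. The two special weights serve only to create the gap in the cost.

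**Theorem 2.** *Fix $\mathcal L\in\mathrm{PSPACE}$. There is a polynomial-time algorithm that, given a word, computes an unweighted set $X\subset\mathbb Z^D$, integral initial means $C_0$, and a number $T$ with the following property. In every admissible $1$-run from $C_0$ and for all $t\ge T$, the first coordinate of the first mean of $C_t$ is at least $1$ if the word is in $\mathcal L$, and at most $-1$ otherwise.*

For iteration in finite precision this classification is tight. For instance, let $m=2$, so that a round is a rational computation, and truncate all coordinates towards zero to multiples of $1/D$ after each round. Then $T$ rounds can be simulated in polynomial space. Deciding the sign of a coordinate after $T$ rounds, with $T$ in binary, is therefore PSPACE-complete.

### 2.2 Number of Rounds

The same construction gives unconditional lower bounds.

**Theorem 3.** *Fix $\epsilon\in(0,1]$. For every $n$ there are instances of encoding length polynomial in $n$ on which the FM algorithm behaves as follows.*

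1. *On an unweighted instance, a coordinate of one mean alternates $2^n$ times between values at most $-1$ and values at least $1$.*
2. *On a weighted instance, the cost is at least $2^n\,\mathrm{OPT}$ for $2^n$ rounds, but converges to at most $(1+\epsilon)\,\mathrm{OPT}$.*

### 2.3 Universality

**Definition 2 (Energies and Steps).** An *energy* is a polynomial with rational coefficients of the form
$$V(\xi)=\sum_{k=1}^n g_k(\xi_k)+\sum_{k<l}J_{kl}\,\xi_k\xi_l,\qquad \deg g_k\le4 .$$
A move from $\xi$ to $\xi'$ is a *$(\tau,\eta)$-step* if $\|\xi'-\xi+\tau\nabla V(\xi)\|\le\tau\eta$.

**Theorem 4 (Universality).** *There is a polynomial-time algorithm that, given an energy $V$, a rational point $\xi^0\in[-1,1]^n$, and rationals $\eta,\tau_0\in(0,1)$, computes an unweighted set $X\subset\mathbb Q^D$, initial means $C_0$, and positive rationals $a$, $\sigma$, and $\tau\le\tau_0$ with the following property.*

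*For $k\le n$, the $k$-th mean of $C_0$ has first coordinate $k+a\xi^0_k$. In an admissible $\sigma$-run from $C_0$, write this coordinate in round $t$ as $k+a\xi^t_k$. If $\xi^0,\dots,\xi^t\in[-1,1]^n$, then the move from $\xi^t$ to $\xi^{t+1}$ is a $(\tau,\eta)$-step.*

The couplings $J_{kl}$ are arbitrary, although the points may be confined to the plane. The error $\eta$ may be exponentially small.

## 3 Our Main Techniques

### 3.1 Prescribing the Interaction Between Means

The point set of Theorem 4 consists of tight pairs of points. Each pair has its own mean, its *resident*, and leaks only a little membership to other means. In addition there are $n$ *free* means. They lie near the positions $1,\dots,n$ on the first axis and are driven entirely by the leaked memberships.

A *site* is a point $\zeta=(x,y)$ with $y>0$. Put
$$\psi(x,y)=\frac{x}{(x^2+y^2)^\beta},\qquad \psi_k(x,y)=\psi(x-k,y),\qquad\bar\psi(t)=\psi(t,1).$$
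A pair at $\zeta$ pulls the $k$-th free mean along the axis in proportion to $\psi_k(\zeta)$. A motion of the $l$-th free mean changes the leak in proportion to $\psi_l(\zeta)$. So the pair couples these two means in proportion to $\psi_k(\zeta)\psi_l(\zeta)$.

The difficulty is that each pair couples all free means at once, and that pairs cannot be given negative weight. We overcome it with a positive density under which all couplings cancel. The identity is the off-diagonal part of Calderón's reproducing formula [10] for the wavelet $\bar\psi$.

**Lemma 1.** *Let $d\nu=y^{4\alpha-1}\,dx\,dy$ on the upper half-plane. For integers $k<l$, the integral $\int\psi_k\psi_l\,d\nu$ converges absolutely and equals $0$.*

*Proof.* We have $\psi(x,y)=y^{-1-2\alpha}\bar\psi(x/y)$, and $\bar\psi$ is odd, bounded, and integrable. At each site, one of $|\psi_k|$ and $|\psi_l|$ is at most $2^{1+2\alpha}$. Together with the Cauchy–Schwarz inequality this gives
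$$\int|\psi_k\psi_l|\,dx\le\text{const}\cdot\min\{y^{-2\alpha},\,y^{-1-4\alpha}\},\tag{3}$$
which proves absolute convergence. The function $A(s)=\int\bar\psi(t)\bar\psi(t-s)\,dt$ is even. Therefore
$$\int\psi_k\psi_l\,d\nu=\int_0^\infty A\Big(\frac{l-k}y\Big)\frac{dy}{y^2}=\frac1{2(l-k)}\int_{\mathbb R}A=\frac{(\int\bar\psi)^2}{2(l-k)}=0.\qquad\square$$

Adding a large multiple of $\nu$ makes a bounded signed density positive without changing any coupling. This leads to the following statement, which we prove in Section 6.2.

**Proposition 1 (Couplings).** *Given rationals $J_{kl}$ for $1\le k<l\le n$ and a rational $\eta>0$, one can compute in polynomial time distinct rational sites $\zeta_i$ and rationals $c_i>0$ such that*
$$\Big|\sum_ic_i\,\psi_k(\zeta_i)\psi_l(\zeta_i)-J_{kl}\Big|\le\eta\qquad\text{for all }k<l .$$

To obtain Theorem 4, we surround each free mean by a constant number of further pairs. They cancel the unwanted forces on this mean and supply the term $g_k$ (Section 6.3).

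### 3.2 Computing by Descent

**Definition 3 (Programs).** A *program* consists of a Boolean circuit for a bijection $\Phi$ of $\{0,1\}^d$, a start $z_0\in\{0,1\}^d$, a Boolean circuit $b$ with one output, and an integer $H\ge1$ in binary. We write $z_j=\Phi^j(z_0)$ and $b_j=b(z_j)$.

We turn a program into an energy with a long, gently sloping valley. Descending the valley executes the program (Section 6.4).

**Proposition 2 (Energies for Programs).** *Given a program, one can compute in polynomial time an energy $V$, a rational point $\xi^0$, and positive rationals $\eta,\tau_0,h,T_0$ such that the following holds. For $0<\tau\le\tau_0$, every sequence $\xi^0,\xi^1,\dots$ of $(\tau,\eta)$-steps stays in $[-1,1]^n$. Moreover, there are indices $j(t)\in\{0,\dots,H\}$ such that*

1. *$j(0)=0$, $\;|j(t+1)-j(t)|\le1$, and $j(t)=H$ for all $t\ge T_0/\tau$,*
2. *$\sum_{k\ge2}|\xi^t_k|\le h/10$, and*
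3. *if $b_{j(t)}=b_{j(t)+1}$, then $|\xi_1^t-h\,b_{j(t)}|\le h/10$.*

### 3.3 Turning One Bit into a Gap

The result of the computation is a tiny displacement of one mean. We amplify it by means of a remote point that is expensive as long as no mean serves it. An additional mean is held by a nearer point, almost exactly at the threshold at which the remote point tears it away. The displacement decides on which side of the threshold it lies (Section 6.5).

**Proposition 3 (Amplification).** *Fix $\epsilon\in(0,1]$. Given a program and an integer $c$, one can compute in polynomial time a set $X$ in which all but two weights are $1$, means $C_0$, and positive rationals $\sigma,T,Z$ with $\mathrm{OPT}\le Z\le(1+\epsilon)\mathrm{OPT}$, such that every admissible $\sigma$-run from $C_0$ satisfies the following.*

1. *If $b_H=b_{H+1}=1$, then $\phi(C_t)\le Z$ for all $t\ge T$.*
2. *If $b_j=0$ for all $j\le\min\{t,H\}+1$, then $\phi(C_t)\ge cZ$.*

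## 4 Proofs of the Main Results

### 4.1 Hardness (Theorems 1 and 2)

We obtain programs from the Euler tour technique of Lange, McKenzie, and Tapp [14].

**Lemma 2.** *Let $\mathcal L\in\mathrm{PSPACE}$. Given a word, one can compute in polynomial time a program such that $b_H=b_{H+1}=1$ if the word is in $\mathcal L$, and $b_0=\dots=b_{H+1}=0$ otherwise.*

*Proof.* Take a deterministic polynomial-space machine for $\mathcal L$ that always halts and makes at least one step. Join each configuration within the space bound to its successor, ignoring loops and parallel edges. Neighbors in this graph are computable in polynomial time. The component of the start configuration is a tree with exactly one halting configuration.

Map an ordered edge $(u,v)$ to $(v,u')$, where $u'$ follows $u$ in the cyclic lexicographic order of the neighbors of $v$. This permutes the ordered edges, and the ordered edges of a tree form a single cycle. Encode edges by $q$ bits, extend the permutation by the identity, and put $H=2^q$.

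Add a counter modulo $4H$ that is incremented whenever the current edge ends in an accepting configuration. The resulting map is still a bijection. Start at an edge of the start configuration with counter $0$, and let $b$ test whether the counter is nonzero. Within $H$ steps the whole tree is visited, and within $H+1$ steps the counter does not overflow. $\square$

*Proof of Theorem 1.* Apply Proposition 3 to the program from Lemma 2. $\square$

*Proof of Theorem 2.* Apply Proposition 2 and then Theorem 4 to this program. For $t\ge T_0/\tau$, the first coordinate of the first mean is within $ah/10$ of $1+ah\,b_H$.

The map $\mathrm{FM}$ commutes with translations and scalings. Shift the instance by $-(1+ah/2)$ along the first axis. Then scale it by a common denominator of all coordinates that exceeds both $1/\sigma$ and $3/(ah)$. $\square$

### 4.2 Exponentially Many Rounds (Theorem 3)

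For the first part, let $\Phi$ increment a two-bit counter starting at $0$. Let $b$ be its high bit, and let $H=2^{n+1}$. Proceed as in the proof of Theorem 2. The index $j(t)$ visits $0,2,4,\dots,H$, and at these visits the coordinate is alternately at most $-1$ and at least $1$.

For the second part, let $\Phi$ increment an $(n+3)$-bit counter starting at $0$. Let $H=2^n+2$, and let $b$ test whether the counter is at least $H$. Apply Proposition 3 with $c=2^n$. $\square$

## 5 Future Work & Open Problems

Our instances have exponential spread, and in most rounds the memberships change only slightly. We do not know whether exponentially many consecutive rounds can each change some membership by a constant. A related question is whether the FM algorithm, like Lloyd's algorithm [1], becomes fast after a random perturbation of the input.

Our construction needs a second dimension and a growing number of clusters. It leaves open the cases $D=1$ and fixed $K$. It would also be interesting to remove the two special weights from Theorem 1, and to allow asymmetric errors for $D\le4$.

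## 6 Full Proofs

### 6.1 Preliminaries

Call a positive quantity *moderate* if it lies between $2^{-P}$ and $2^P$, where $P$ is a fixed polynomial in the input length. Products of polynomially many quantities with a common such bound are moderate.

Each construction chooses a constant number of parameters, one after another. **The symbols $O(\cdot)$ and $\Omega(\cdot)$ hide moderate factors.** These factors may depend on the input and on parameters already fixed, but not on those still to be chosen. Thus a parameter can always be made "sufficiently small" or "sufficiently large" by taking a power of two with polynomially many bits.

The irrational numbers in the constructions are $\pi$, roots of explicit polynomials, rational powers, and solutions of linear systems with a right inverse of norm $O(1)$. They can be approximated to polynomially many bits in polynomial time.

We write $e_1,\dots,e_D$ for the standard basis. By (2), a point contributes to $\phi(C)$ between $K^{1-m}$ times and once its weighted squared distance to the nearest mean (cf. [6, Lemma 1]). By (1),
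$$r_{pk}^m=q_p\,\|p-\mu_k\|^{-2\beta},\qquad\text{where }q_p=\Big(\sum_l\|p-\mu_l\|^{-2\alpha}\Big)^{-m}.\tag{4}$$

### 6.2 Couplings (Proof of Proposition 1)

Let $f_{kl}=\psi_k\psi_l$, let $\ell=\binom n2$, and let $Q_k=(x-k)^2+y^2$.

**Claim 1.** *The functions $f_{kl}$ with $k<l$ are linearly independent on every open set of sites.*

*Proof.* A relation $\sum C_{kl}f_{kl}=0$ extends analytically to the plane without the points $(k,0)$. Let $k$ be the least index with some $C_{kl}\ne0$, and put $g=\sum_{l>k}C_{kl}\psi_l$. Then $g\not\equiv0$, because $g$ is unbounded near some $(l,0)$. Furthermore, $\psi_kg$ equals a combination $f$ of products that do not involve the index $k$.

Let $m\ge3$. Both $f$ and $g$ are analytic at $(k,0)$, and $(x-k)g=Q_k^\beta f$. Comparing the homogeneous parts of lowest order shows that $Q_k^\beta$ is a rational function. This is impossible, since $Q_k$ is irreducible over $\mathbb R$ and $\beta\notin\mathbb Z$.

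Let $m=2$. Now all functions are rational. The function $\psi_k$ has a pole along the complex line $y=\mathrm i(x-k)$, but $f$ does not. So $g$ vanishes on this line. There,
$$g=\sum_{l>k}\frac{C_{kl}\,(x-l)}{(k-l)^2(2x-k-l)^2}.$$
The summands have distinct poles $x=(k+l)/2$. Hence all $C_{kl}$ vanish, a contradiction. $\square$

**Claim 2.** *Let $\mathcal Q=[1,6\ell^2+3]^2$. If $f=\sum C_{kl}f_{kl}$ with $\|C\|=1$, then $\int_{\mathcal Q}f^2\,d\nu=\Omega(1)$.*

*Proof.* We use the generalized Wronskian criterion [8]. If $\ell$ real power series in several variables are linearly independent, then there are partial derivative operators $\Delta_1,\dots,\Delta_\ell$ of order less than $\ell$ such that the determinant obtained by applying each operator to each series is not identically zero.

Each $\Delta_if_{kl}$ equals $(m-1)^{-\ell}(Q_kQ_l)^{-\beta-\ell}$ times an integer polynomial of degree at most $6\ell$. By Claim 1, the determinant is therefore
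$$(m-1)^{-\ell^2}\prod_{k<l}(Q_kQ_l)^{-\beta-\ell}$$
times a nonzero integer polynomial of degree at most $6\ell^2$. This polynomial has absolute value at least $1$ at some integer point $\zeta^*\in[2,6\ell^2+2]^2$.

All derivatives of the $f_{kl}$ of order at most $\ell$ are $O(1)$ on $\mathcal Q$. By Cramer's rule, the matrix $(\Delta_if_{kl}(\zeta^*))$ has an inverse of norm $O(1)$. Hence $|\Delta_if(\zeta^*)|=\Omega(1)$ for some $i$.

A difference quotient with a sufficiently small moderate step recovers at least half of this derivative. So $|f|=\Omega(1)$ at some point near $\zeta^*$, and hence on a disc of moderate radius. $\square$

**Claim 3.** *Given $\kappa>0$, one can compute polynomially many sites $\zeta_i$ and numbers $v_i>0$ such that, for all $f,f'\in\{f_{kl}\}$,*
$$\Big|\sum_iv_if(\zeta_i)\Big|\le\kappa\qquad\text{and}\qquad\Big|\sum_{\zeta_i\in\mathcal Q}v_if(\zeta_i)f'(\zeta_i)-\int_{\mathcal Q}ff'\,d\nu\Big|\le\kappa .$$

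*Proof.* Restrict $\nu$ to $|x|\le2^B$ and $2^{-B}\le y\le2^B$. By (3) and the decay $f=O(\|\zeta\|^{-2-4\alpha})$, this changes $\int f\,d\nu=0$ by $O(2^{-2\alpha B}+2^{-B})$. A polynomial $B$ makes this error at most $\kappa/2$ and ensures that the region contains $\mathcal Q$.

Cut the region along the sides of $\mathcal Q$ and along all lines $y=2^i$ and $x=k\pm2^i$, where $-B\le i\le B+1$ and $1\le k\le n$. This gives polynomially many rectangles. The width of each is at most twice its distance from any $(k,0)$, and its height is at most its distance from the axis.

Move either variable into the complex plane by at most $1/20$ of the corresponding side length. This changes $y$ and each $Q_k$ by a relative amount of at most $1/4$. So all integrands, including the density of $\nu$, remain analytic and moderately bounded.

The $s$-point Gauss–Legendre rule has positive weights. For functions analytic and bounded in a fixed complex neighborhood of $[-1,1]$, its error is at most that bound times a factor decreasing exponentially in $s$ [17, Theorem 19.3]. Applying it in both variables on each rectangle, with polynomial $s$, proves the claim. $\square$

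*Proof of Proposition 1.* Let $\Gamma$ be the $\ell\times\ell$ matrix of the sums over $\zeta_i\in\mathcal Q$ in Claim 3. For sufficiently small $\kappa$, Claim 2 gives $\|\Gamma^{-1}\|=O(1)$.

Put $f=\sum(\Gamma^{-1}J)_{kl}f_{kl}$ on $\mathcal Q$ and $f=0$ elsewhere. Take $\Lambda=O(1)$ with $\Lambda\ge|f|+1$. The numbers $c_i=v_i(\Lambda+f(\zeta_i))$ are positive, and
$$\sum_ic_if_{kl}(\zeta_i)=J_{kl}+\Lambda\sum_iv_if_{kl}(\zeta_i)=J_{kl}+O(\kappa).$$
Choose $\kappa$ sufficiently small. Then round the sites and the $c_i$ sufficiently accurately. $\square$

### 6.3 Universality (Proof of Theorem 4)

#### Balancing the Free Means

Let $\gamma=1+\alpha/\beta>1$. For sites $\zeta_i=(x_i,y_i)$ with *strengths* $\omega_i>0$, put
$$A_k(u;\omega)=\sum_i\omega_i\,\psi(x_i-k-u,\,y_i).$$

**Lemma 3.** *Given $J$ and $\eta'>0$, one can compute in polynomial time distinct rational sites, moderate strengths $\omega^0$, and a rational $R>0$ such that*

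1. *$\partial_u^jA_k(0;\omega^0)=0$ for all $k\le n$ and $0\le j\le4$,*
2. *the linear map $\omega\mapsto(\partial_u^jA_k(0;\omega))_{k\le n,\,0\le j\le4}$ has a right inverse of norm $O(1)$,*
3. *$\big|2\alpha m\sum_i(\omega_i^0)^\gamma\psi_k(\zeta_i)\psi_l(\zeta_i)-J_{kl}\big|\le\eta'$ for all $k<l$, and*
4. *$R_k:=\sum_i\omega_i^0\,Q_k(\zeta_i)^{-\beta}$ satisfies $|R_k/R-1|\le\eta'$ for all $k$.*

*Proof.* Consider the vectors $\Psi(t)=(\bar\psi(t),\bar\psi'(t),\dots,\bar\psi^{(4)}(t))$. Each component has integral zero. The components are linearly independent, because they decay at different rates. Hence no nonzero linear functional is nonnegative on all $\Psi(t)$ with $t\in\mathbb Q$.

It follows that finitely many vectors $\Psi(t_s)$ with rational $t_s$ generate $\mathbb R^5$ as a cone. Representing $-\sum_s\Psi(t_s)$ in this cone gives algebraic numbers $c_s^0\ge1$ with $\sum_sc^0_s\Psi(t_s)=0$. These data depend only on $m$.

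Apply Proposition 1 to $J/(2\alpha m)$ and give its sites the strengths $c_i^{1/\gamma}$, so that these sites alone satisfy item 3 with error $\eta'/2$. For each $k$, add the sites $(k+\rho t_s,\rho)$ with strengths $M\rho^{1+2\alpha}c_{ks}$. Here $M$ is large, $\rho$ is small, and the $c_{ks}$ are unknowns.

The new sites around $k$ contribute $M(-\rho)^{-j}\sum_sc_{ks}\bar\psi^{(j)}(t_s)$ to $\partial_u^jA_k(0)$. After division by $M(-\rho)^{-j}$, item 1 becomes a linear system
$$\sum_sc_{ks}\Psi(t_s)+(Ec)_k=O(1/M)\qquad(k\le n).$$
The matrix $E$ has norm $O(\rho)$ and accounts for the new sites around the other indices. The right-hand side accounts for the old sites.

Without $E$, the system has a right inverse of constant norm. For small $\rho$ this remains true with $E$. We obtain item 2 and a positive solution $c_{ks}=c_s^0+O(\rho+1/M)$. For this solution,
$$R_k=\frac M\rho\Big(\sum_sc_s^0(1+t_s^2)^{-\beta}+O(\rho+1/M)\Big),$$
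which gives item 4.

At each new site, $\psi_k\psi_l=O(\rho^{-1-2\alpha})$ for $k\ne l$. So the new sites change the sums in item 3 by $O(M^\gamma\rho^{(1+2\alpha)(\gamma-1)})$. Choose $M$ sufficiently large and then $\rho$ sufficiently small. $\square$

#### Construction

Let $G$ bound all $|\partial_kV|$ on $[-1,1]^n$. Apply Lemma 3 with $\eta'=\eta/(10n(n+G))$. The last parameter is a sufficiently small power $\lambda$ of $1/4$. Put
$$a=\lambda^2,\qquad\delta=\lambda^{7(m-1)/2},\qquad\tau=\lambda^7/R,\qquad\sigma=\delta\lambda^{10}/2 .$$
Then $\delta^{2\alpha}=\lambda^7$ and $\delta\le\lambda^{7/2}$. Below we choose strengths $\omega=\omega^0+O(\lambda^3)$.

Site $i$ yields the $2(D-1)$ *locations* $x_ie_1\pm y_ie_j$ with $2\le j\le D$. At each such location $o$ we place the two points
$$o\pm\delta\,\omega_i^{1/(2\beta)}e_1$$
and one resident mean. A tuple *encodes* $\xi$ if

- the $k$-th free mean is $\mu_k=(k+u_k)e_1+v_k$, where $u_k=\lambda^2\xi_k$, $\;v_k\perp e_1$, and $\|v_k\|\le\lambda^5$, and
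- each resident is within $\delta\lambda^{10}$ of its location.

The initial tuple encodes $\xi^0$, with all $v_k=0$ and all residents at their locations. Assume that the current tuple encodes some $\xi\in[-1,1]^n$. We show that the next tuple encodes the result of a $(\tau,\eta)$-step.

#### The Residents

Let $p$ be a point of site $i$. Let $d_p$ be its distance to its resident, and let $S_p$ be the sum of $\|p-\mu\|^{-2\alpha}$ over all other means $\mu$. Then
$$d_p=\delta\,\omega_i^{1/(2\beta)}(1+O(\lambda^{10}))\qquad\text{and}\qquad S_p=O(1).$$
The point has weight $(1+d_p^{2\alpha}S_p)^{-m}=1-O(\lambda^7)$ in the cluster of its resident.

For the two points of a pair, the values of $d_p^{2\alpha}$ differ by $O(\lambda^{17})$, and the values of $S_p$ differ by $O(\delta)$. So their weights differ by $O(\lambda^{10.5})$. By (4), all other points have total weight $O(\delta^{2\beta})=O(\delta\lambda^{10.5})$ in this cluster.

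The exact new resident is therefore within $O(\delta\lambda^{10.5})$ of its location. After an error of $\sigma$, it is still within $\delta\lambda^{10}$.

#### The Free Means Along the Axis

For a location $o$ of site $i$, define
$$S_i(u)=\sum_{o'\ne o}\|o-o'\|^{-2\alpha}+\sum_{l=1}^n\big((x_i-l-u_l)^2+y_i^2\big)^{-\alpha},$$
where $o'$ ranges over all other locations. By symmetry this does not depend on the choice of $o$. Note that $\partial_lS_i(0)=2\alpha\psi_l(\zeta_i)$. Every point $p$ of site $i$ has $S_p=S_i(u)+O(\lambda^3)$, and hence
$$q_p=d_p^{2\beta}(1+d_p^{2\alpha}S_p)^{-m}=\delta^{2\beta}\big(\omega_i-m\lambda^7\omega_i^\gamma S_i(u)+O(\lambda^{10})\big).\tag{5}$$
By (4), the exact displacement of a free mean is
$$\mu_k'-\mu_k=\frac{\sum_pq_p\|p-\mu_k\|^{-2\beta}(p-\mu_k)}{\sum_pq_p\|p-\mu_k\|^{-2\beta}}.\tag{6}$$
Divide the numerator and the denominator by $4(D-1)\delta^{2\beta}$. The denominator becomes $R_k+O(\lambda^2)$.

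Average the first coordinate of $\|p-\mu_k\|^{-2\beta}(p-\mu_k)$ over the $4(D-1)$ points of site $i$. The result is even in $\delta$ and even in $v_k$. It therefore equals
$$\psi+\tfrac12\delta^2\omega_i^{1/\beta}\,\partial_x^2\psi+O(\delta^4+\|v_k\|^2),$$
where $\psi$ and $\partial_x^2\psi$ are evaluated at $(x_i-k-u_k,\,y_i)$. Combining this with (5) and $\omega=\omega^0+O(\lambda^3)$, the first coordinate of the numerator is
$$A_k(u_k;\omega)+\lambda^7B_k(u)+O(\lambda^{10}),\tag{7}$$
where
$$B_k(u)=\sum_i\Big(-m(\omega_i^0)^\gamma S_i(u)\,\psi+\frac{\delta^2}{2\lambda^7}(\omega^0_i)^{1+1/\beta}\,\partial_x^2\psi\Big).$$
The function $B_k$ does not depend on $\omega$. Since $\delta^2\le\lambda^7$, it is $O(1)$ together with its first two derivatives. Thus
$$B_k(u)=B_k(0)+\sum_l\partial_lB_k(0)\,u_l+O(\lambda^4).$$
For $l\ne k$, item 3 of Lemma 3 says that $|\partial_lB_k(0)+J_{kl}|\le\eta'$, where $J_{lk}:=J_{kl}$.

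We now choose $\omega$. We require that, for every $k$, the Taylor polynomial of degree $4$ of $A_k(\,\cdot\,;\omega)$ at $0$ is
$$u\mapsto-\lambda^9g_k'(u/\lambda^2)-\lambda^7\big(B_k(0)+\partial_kB_k(0)\,u\big).$$
As $\deg g_k'\le3$, all coefficients are $O(\lambda^3)$. Items 1 and 2 of Lemma 3 provide a solution $\omega=\omega^0+O(\lambda^3)$, which is positive for small $\lambda$. We change it by $O(\lambda^{10})$ to make all points rational.

The Taylor remainder is $O(|u_k|^5)=O(\lambda^{10})$. Hence (7) equals
$$-\lambda^9\big(\partial_kV(\xi)+E_k\big),\qquad\text{where }|E_k|\le n\eta'+O(\lambda).$$
Divide by $\lambda^2(R_k+O(\lambda^2))$, use item 4, and note that $\sigma/\lambda^2=O(\tau\lambda)$. The next tuple of the run satisfies
$$|\xi_k'-\xi_k+\tau\,\partial_kV(\xi)|\le\tau\big(3(n+G)\eta'+O(\lambda)\big)\le\tau\eta/n .$$
This is a $(\tau,\eta)$-step.

#### The Free Means Across the Axis

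Let $D\le4$. Each sign change must fix each free mean, since no other mean is nearby. So $v_k=0$ throughout an admissible run.

Let $D\ge5$, and consider the part of the normalized numerator in (6) that is orthogonal to $e_1$. Up to $O(\lambda^7)$, we may replace $q_p$ by $\delta^{2\beta}\omega_i$ and each point by its location. The resulting expression vanishes for $v_k=0$. Expanding it in $v_k$ gives
$$\Big(-R_k+\frac{2\beta}{D-1}\sum_i\omega_i^0\,y_i^2\,Q_k(\zeta_i)^{-\beta-1}\Big)v_k+O(\lambda^7).$$
The equation $\partial_uA_k(0;\omega^0)=0$ reads $2\beta\sum_i\omega_i^0(x_i-k)^2Q_k(\zeta_i)^{-\beta-1}=R_k$. Since $y_i^2=Q_k(\zeta_i)-(x_i-k)^2$, it follows that
$$2\beta\sum_i\omega_i^0\,y_i^2\,Q_k(\zeta_i)^{-\beta-1}=(2\beta-1)R_k .$$
Consequently
$$v_k'=\frac{1+2\alpha}{D-1}\,v_k+O(\lambda^7).$$
The factor is at most $3/4$. So $\|v_k'\|\le\lambda^5$ holds even after an error of $\sigma$. This completes the induction and proves Theorem 4. $\square$

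### 6.4 Energies for Programs (Proof of Proposition 2)

#### A Valley

Write $t_+=\max\{t,0\}$ and
$$\chi(t)=8\big((t-\tfrac14)_+^2-2(t-\tfrac12)_+^2+(t-\tfrac34)_+^2\big).$$
This nondecreasing $C^1$ function is $0$ for $t\le1/4$ and $1$ for $t\ge3/4$. It satisfies $\chi'\le\sqrt{32\chi}$. We apply it to vectors coordinatewise.

The *windows* $\chi_i(s)=\chi(\cos^2(\pi(s-i)/3))$ have period $3$. The window $\chi_i$ equals $1$ within distance $1/2$ of $i+3\mathbb Z$, and it vanishes at distance at least $1$. Moreover, $|\chi_i'|\le6\sqrt{\chi_i}$.

Write the circuits $\Phi$ and $b$ with NAND gates. Extend them to $[0,1]^d$ by evaluating each gate as $1-uv$. For $x\in\mathbb R^d$, let $\Pi(x)$ be the sum of $t^2(1-t)^2$ over the coordinates $t$ of $x$.

The variables are a *clock* $s\in\mathbb R$ and three *registers* $x_0,x_1,x_2\in\mathbb R^d$, indexed modulo $3$. With $\vartheta=1/(100(H+1)^2)$, define
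$$\begin{aligned}
E_i&=\Pi(x_i)+\|x_{i+1}-\Phi(\chi(x_i))\|^2,\\
W_0&=\sum_{i=0}^2\Big(\chi_i(s)E_i+\operatorname{dist}(x_i,[0,1]^d)^2\Big),\\
W&=W_0+\vartheta\,(H-s)_+^2+(s-H)_+^2,\\
\mathrm{out}&=\chi\Big(\sum_{i=0}^2\chi_i(s+\tfrac12)\,b(\chi(x_i))\Big).
\end{aligned}$$
The *start* is $s=0$ with registers $(z_0,z_1,z_2)$. There, $W=\vartheta H^2$. Let $\mathcal U$ be the path component of the start in $\{W<\vartheta(H+\frac12)^2\}$. On $\mathcal U$ we have $W<1/100$ and $-1/2<s<H+1/10$, and all register entries lie in $[-0.1,1.1]$.

**Claim 4.** *Consider a point of $\mathcal U$ and an integer $j$ with $|s-j|\le1/2$. Then $\|x_j-z_j\|_\infty\le1/8$ and $\|x_{j+1}-z_{j+1}\|_\infty\le1/8$. If $b_j=b_{j+1}$, then $\mathrm{out}=b_j$.*

*Proof.* Since $\chi_j(s)=1$, we have $E_j<1/100$. So $x_j$ is within $1/8$ of a Boolean vector $z$ in each coordinate. Hence $\chi(x_j)=z$, and $x_{j+1}$ is within $1/10$ of $\Phi(z)$.

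Label the point by $\Phi^{-j}(z)$. At $s=j+\frac12$, the indices $j$ and $j+1$ give the same label. The label is thus well defined and locally constant on $\mathcal U$, so it equals $z_0$ everywhere.

Only the indices $j$ and $j+1$ contribute to $\mathrm{out}$, and one of them has coefficient $1$. This gives the last assertion. $\square$

**Claim 5.** *At every point of $\mathcal U$ with $\|\nabla W\|\le\kappa\le1$, we have $W=O(\kappa)$.*

*Proof.* Let $|s-j|\le1/2$. Let $x^*$ have the contents $z_j,z_{j+1},z_{j+2}$ in the registers $j,j+1,j+2$. By Claim 4, $\chi(x_j)$ and $\chi(x_{j+1})$ are locally constant.

Each summand $f$ of $E_j$ or $E_{j+1}$, and each distance term, satisfies
$$\langle\nabla_xf,\,x-x^*\rangle\ge f.\tag{8}$$
For the squared distances this follows from convexity. For $f(t)=t^2(1-t)^2$ and $|t|\le1/8$, it follows from $tf'(t)=2f(t)(1-2t)/(1-t)$. The case $|t-1|\le1/8$ is symmetric.

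Suppose that $s\ge j$. Then $\chi_{j-1}(s)=0$, and (8) gives $W_0=O(\kappa)$. Hence
$$|\partial_sW_0|\le6\sqrt{\chi_{j+1}(s)}\,E_{j+1}\le6\sqrt{W_0E_{j+1}}=O(\sqrt\kappa).$$
So the derivative of $W-W_0$ is $O(\sqrt\kappa)$. This forces $|s-H|=O(\sqrt\kappa)$, and thus $W=O(\kappa)$.

Suppose that $s\le j$, so that $s\le j\le H$. No window is increasing here, so $\partial_sW_0\le0$. This gives $2\vartheta(H-s)\le\kappa$. Hence $j-s=O(\kappa)$ and $\chi_{j-1}(s)=O(\kappa)$. The term $\chi_{j-1}E_{j-1}$ and its gradient in $x$ are therefore $O(\kappa)$. Applying (8) to the other terms gives $W=O(\kappa)$. $\square$

#### Rewriting the Valley as an Energy

From now on, $x$ denotes the clock and the registers together. It ranges over the box $\mathcal B=[-2,H+2]\times[-1,2]^{3d}$, and $x^0$ is the start.

**Lemma 4.** *Given $\kappa\in(0,1)$, one can compute in polynomial time an energy $V(x,y)$, a box $\mathcal B'$, a point $y^0\in\mathcal B'$ with $V(x^0,y^0)\le W(x^0)+\kappa$, and a rational $g>0$. Every $(x,y)\in\mathcal B\times\mathcal B'$ with $V(x,y)\le1$ satisfies the following.*

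1. *$W(x)\le V(x,y)+\kappa$, and a designated coordinate $y_{\mathrm{out}}$ is within $\kappa$ of $\mathrm{out}(x)$.*
2. *The distance from $y$ to the boundary of $\mathcal B'$ is at least $1/2$.*
3. *If $\|\nabla V(x,y)\|\le g$, then $\|\nabla W(x)\|\le\kappa$ and $V(x,y)\le W(x)+\kappa$.*

*Proof. Step 1: an arithmetic circuit.* The functions $W$ and $\mathrm{out}$ are computed by a circuit of polynomial size with arithmetic gates, gates $t_+^2$, and cosines. All its values are $O(1)$ on $\mathcal B$. We approximate the last two kinds of gates, together with their derivatives, up to $O(\kappa_1)$.

For $t_+^2$, rescale so that $|t|\le1$. Iterate $f_0=t$ and $f_{i+1}=f_i(3-f_i^2)/2$. Each $f_i$ is odd, and on $[0,1]$ it is increasing, concave, and at most $1$. After a number of iterations logarithmic in $1/\kappa_1$, we have $1-f_i\le\kappa_1$ on $[\kappa_1/2,1]$. Concavity gives
$$t^2f_i'(t)\le\min\{t,\;2t(1-f_i(t/2))\}\le2\kappa_1\qquad(0\le t\le1).$$
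So $t^2(1+f_i(t))/2$ is the desired approximation.

For $\cos t$, use the real part of $(1+\mathrm it/2^r)^{2^r}$ with a polynomial $r$. It is computed by $r$ complex squarings, and all intermediate values have modulus at most $2$. We also replace $\pi$ by a sufficiently close rational.

The original gates have Lipschitz derivatives. By induction over the circuit, all values and gradients change by $O(\kappa_1)$. Fix $\kappa_1$ so that this error is at most $\kappa/3$. Using $4uv=(u+v)^2-(u-v)^2$, we obtain a circuit of affine gates and squaring gates whose values are $O(1)$ on $\mathcal B$.

*Step 2: penalties.* We make a general observation. Consider equations $y_j=p_j(x,y_1,\dots,y_{j-1})$ of degree at most $2$ whose solution $y(x)$ is $O(1)$ on a box. Let $y$ range over a moderate box containing the $1$-neighborhood of all $y(x)$. For a polynomial $P$ of degree at most $4$, put
$$U(x)=P(x,y(x)),\qquad r=y-p(x,y),\qquad V=P+\Lambda\|r\|^2.$$
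Induction on $j$ gives $y-y(x)=O(\|r\|)$. Hence
$$V=U+O(\|r\|)+\Lambda\|r\|^2\ge U-O(1/\Lambda).$$
Also, $V\le2$ implies $y-y(x)=O(\Lambda^{-1/2})$.

The matrix $N=\partial r/\partial y$ is triangular with unit diagonal, so $N^{-1}=O(1)$. We have $\nabla_yV=\nabla_yP+2\Lambda N^{\mathsf T}r$. Thus $\|\nabla V\|\le1$ implies $r=O(1/\Lambda)$ and $V\le U+O(1/\Lambda)$.

With $Y=-N^{-1}\partial r/\partial x$, the penalty terms cancel in
$$\nabla_xV+Y^{\mathsf T}\nabla_yV=\nabla_xP+Y^{\mathsf T}\nabla_yP .$$
The right-hand side is $O(1)$-Lipschitz in $y$ and equals $\nabla U(x)$ at $y=y(x)$. So $\|\nabla V\|\le1$ also implies $\nabla U=O(\|\nabla V\|+1/\Lambda)$.

Finally, for rational $x$, evaluating the equations with polynomially many bits yields a $y$ with $V\le U+1/\Lambda$.

*Step 3: two applications.* Apply Step 2 with one variable for each gate of the circuit, and let $P$ be the variable of the gate that approximates $W$. For sufficiently large $\Lambda$, this gives a polynomial $V_1$ and a threshold $g_1$. They have all the asserted properties on $\{V_1\le2\}$, with precision $2\kappa/3$.

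The only monomials of $V_1$ that an energy may not contain have the form $u^2v$. They come from the squaring gates. Replace each of them by
$$(y_+^3-y_-^3-2v^3)/6,\qquad\text{with the equations }y_\pm=u\pm v .$$
Apply Step 2 again, now with $U=V_1$ and precision $\min\{\kappa/3,g_1\}$. The new penalties are quadratic, so the result is an energy. Combining the two sets of estimates proves the lemma. $\square$

#### Descending the Valley

Choose $\kappa\le\vartheta/40$ so small that Claim 5 gives $W\le\vartheta/40$. Apply Lemma 4. Let $n$ be the number of variables, and let $B\ge1$ bound all coordinates in the box $\mathcal B\times\mathcal B'$.

Put $h=1/B$ and $\xi_1=h\,y_{\mathrm{out}}$. Let $\xi_2,\dots,\xi_n$ be the other variables divided by $10nB^2$. In these coordinates $V$ is still an energy, and its gradient is no smaller in norm. The box lies in $[-1,1]^n$, and $\sum_{k\ge2}|\xi_k|\le h/10$ holds on it. Let $\xi^0$ correspond to $(x^0,y^0)$.

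Call a point of the box *good* if $x\in\mathcal U$ and $V\le\vartheta H^2+\kappa$. The point $\xi^0$ is good. Good points have distance $\Omega(1)$ from the boundary of the box, and the first two derivatives of $V$ are $O(1)$ on the box.

Put $\eta=\min\{g/4,h/10\}$. For sufficiently small $\tau_0$, a step from a good point stays in the box and moves the clock by less than $1$. Moreover, one of two cases occurs.

- If $\|\nabla V\|>g$, then by Taylor's theorem $V$ does not exceed its initial value along the step. It ends at least $\tau g^2/2$ lower.
- If $\|\nabla V\|\le g$, then $V\le\vartheta/20$ by Lemma 4 and Claim 5. Along the step, $V\le\vartheta/10$.

In both cases $W\le\vartheta H^2+2\kappa<\vartheta(H+\frac12)^2$ along the whole segment. So $x$ stays in $\mathcal U$, and the next point is good.

Since $-\kappa\le V\le1/50$ at good points, the second case occurs at some time $t\le T_0/\tau$, where $T_0=1/g^2$. From then on $V\le\vartheta/10$ holds forever. Hence $W<\vartheta/4$ and $s>H-\frac12$.

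Let $j(t)$ be the integer nearest to the clock at time $t$, rounding ties down. The assertions of Proposition 2 now follow from Claim 4 and item 1 of Lemma 4. $\square$

### 6.5 Amplification (Proof of Proposition 3)

Apply Proposition 2 and Theorem 4 to the program. We obtain a set $X_0$ with $K_0$ means and a tolerance $\sigma_0$. We call this instance the *core*. By Section 6.3, in every admissible $\sigma_0$-run its means are $O(1)$ and its cluster weights are $\Omega(1)$. The residents are displaced by at most $K_0\delta\lambda^{10}\le ah/10$ in total.

Let $P_t$ be the sum of the first coordinates of the core means in round $t$, and put $\Delta=ah/5$. After a suitable shift of the core along the first axis, Proposition 2 gives
$$P_t\le-\Delta\ \text{ if }b_{j(t)}=b_{j(t)+1}=0,\qquad P_t\ge\Delta\ \text{ if }b_{j(t)}=b_{j(t)+1}=1.\tag{9}$$
We choose three lengths $L$, $L_2\ge L^3$, and $L_3$, in this order.

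#### The Trigger

Let
$$\theta=\max_{z>0}\,z(1+K_0z^{2\alpha})^{-m}.$$
The maximum is attained at $z^*=(K_0(1+2\alpha))^{-1/(2\alpha)}<1$.

Form $X_1$ by adding the points $p_1=Le_1$ and $p_2=L_2e_1$ to the core. Their weights are rationals with
$$w_1=L^{-\beta}\qquad\text{and}\qquad w_2\,(K_0+1)^{-m}(L_2-L)=\theta L^{-\alpha}\big(1+O(L^{-2})\big).$$
Add one mean $\mu$ that starts at $p_1$, and write $z=\|\mu-p_1\|/L$. Consider an admissible $\sigma_1$-run on $X_1$, where $\sigma_1=\min\{\sigma_0/2,1/L\}$.

We maintain the invariant that the first coordinate of $\mu$ lies in $[L,L_2+1]$ and that $\mu$ has distance $O(1)$ from the axis.

Under this invariant, $\mu$ changes the memberships of core points in core clusters by factors $1-O(L^{-2\alpha})$. The two new points add $O(L^{-\alpha})$ to the numerators and denominators of the core means in (1). For large $L$, the core means therefore follow an admissible $\sigma_0$-run, and (9) applies.

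Let $M_0$, $M_1$, and $M_2$ be the contributions of $X_0$, $p_1$, and $p_2$ to the weight of the cluster of $\mu$. Expanding the distances from $p_1$ to the core means gives
$$M_1=L^{-\beta}(1+Fz^{2\alpha})^{-m},\qquad\text{where }F=K_0+2\alpha P_t/L+O(L^{-2}).$$
By (4),
$$M_0=O\big((L(1+z))^{-2\beta}\big)=O(L^{-\beta}M_1).$$
Since $\mu$ is the mean nearest to $p_2$, we have $M_2\ge w_2(K_0+1)^{-m}$. If $z\le1$, this is an equality up to a factor $1+O(L^{-2})$.

The core contributes $O(LM_0)=O(L^{-\beta}\cdot L^{-\alpha})$ to the numerator of $\mu'-p_1$. Hence
$$\mu'-p_1=\frac{M_2(L_2-L)}{M_1+M_2}\big(e_1+O(L^{-\beta})\big).\tag{10}$$
The fraction is $\Omega(L)$, so (10) remains valid after an error of $\sigma_1$. The exact new mean also lies in the convex hull of $X_1$. So the invariant is preserved, and $z=\Omega(1)$ from the first round on.

**Claim 6.** *If $P_t\le-\Delta$ and $z\le z^*$, then $z'\le z^*$.*

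*Proof.* We have $F\le K_0-\alpha\Delta/L$. By (10) and the definition of $z^*$,
$$z'\le\theta\big(1+F(z^*)^{2\alpha}\big)^m\big(1+O(L^{-\beta})\big)\le z^*\big(1-\Omega(1/L)\big)\big(1+O(L^{-\beta})\big).$$
Since $\beta>1$, this is at most $z^*$ for large $L$. $\square$

**Claim 7.** *Suppose that $P_t\ge\Delta$ for all $t\ge t_0\ge1$. Then, after a moderate number of further rounds, $\|\mu-p_2\|\le1$ holds forever.*

*Proof.* Consider a round $t\ge t_0$ with $M_2\le L^{-2}M_1$. We have $F\ge K_0+\alpha\Delta/L$ and $z=\Omega(1)$. By (10) and the definition of $\theta$, for large $L$,
$$z'\ge\theta(1+Fz^{2\alpha})^m\big(1-O(L^{-\beta})\big)\ge z\big(1+\Omega(1/L)\big).$$
As $z\le L_2$, a round with $M_2>L^{-2}M_1$ occurs within $O(L\log L_2)$ rounds. After it, (10) gives $z\ge L_2/(4L^3)$.

Now fix $L$. Whenever $z\ge L_2/(4L^3)$, we have $M_0+M_1=O(L_2^{-2\beta})$ and $M_2=\Omega(1/L_2)$. The exact new mean is then within $O(L_2^{-2\alpha})$ of $p_2$. For large $L_2$, the next mean of the run is within distance $1$ of $p_2$. So the lower bound on $z$ persists, and the argument repeats. $\square$

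#### Controlling the Optimum

If $\|\mu-p_2\|\le1$, the points of $X_1$ cost at most some moderate integer $U$ that does not depend on $L_2$. We may assume $U\ge10/\epsilon$. Put
$$K_1=K_0+1,\qquad K_2=\lceil10K_1/\epsilon\rceil,\qquad K=K_1+K_2,\qquad Z=K_2(2U^2+2)+U .$$
If $z\le z^*$, all means have distance at least $L_2/2$ from $p_2$. This will remain true of the means added below. The cost of $p_2$ is then at least $K^{1-m}w_2L_2^2/4=\Omega(L_2)$. Fix $L_2$ so that this exceeds $cZ$.

To form $X$, add the $K_2$ pairs $(iL_3\pm U)e_1$ for $1\le i\le K_2$, all with weight $1$. Give each pair a mean that starts at its midpoint. Put $\sigma=\sigma_1/2$.

Suppose that these means are within distance $1$ of their midpoints. Regard $X_1$ and the new pairs, each with their own means, as separate groups. A point has weight $O(L_3^{-2\beta})$ in the clusters of other groups, which lie at distance $O(L_3)$. Its memberships within its own group change by a factor $1-O(L_3^{-2\alpha})$.

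So the groups perturb each other's rounds by $O(L_3^{-2\alpha})$, which is at most $\sigma$ for large $L_3$. By induction, the new means stay within distance $1$ of their midpoints, and the first $K_1$ means follow an admissible $\sigma_1$-run on $X_1$.

Each new pair costs at most $2U^2+2$. So item 1 of Proposition 3 follows from (9) and Claim 7. Item 2 follows from (9), Claim 6, and $j(t)\le\min\{t,H\}$. Moving $\mu$ to $p_2$ in the initial tuple shows that $\mathrm{OPT}\le Z$.

It remains to bound $\mathrm{OPT}$ from below. In a solution of cost at most $Z$, each point of a new pair has a mean within distance $\sqrt{K^{m-1}Z}$, which does not depend on $L_3$. The $K_2$ balls of radius $L_3/3$ around the midpoints are disjoint, and each contains a mean. Hence at least $K_2-K_1$ of them contain exactly one.

By (2), a pair in such a ball costs at least $2U^2(1-O(L_3^{-2\alpha}))$. For large $L_3$ we conclude that
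$$\mathrm{OPT}\ge2K_2U^2(1-\epsilon/5),\qquad\text{while}\qquad Z\le2K_2U^2(1+\epsilon/5).$$
Thus $Z\le(1+\epsilon)\mathrm{OPT}$. $\square$
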